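\documentclass{elsarticle}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{referencetheorem}{Theorem}
\renewcommand{\thereferencetheorem}{\Alph{referencetheorem}}
\newtheorem{referencelemma}[referencetheorem]{Lemma}
\theoremstyle{definition}\newtheorem*{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Pq}{\mathcal{P}_q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\n}[1]{\left\| #1 \right\|}
\newcommand{\br}[1]{\left( #1 \right)}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{On steering the generalized Approximate Weak Chebyshev Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the generalized Approximate Weak Chebyshev Greedy Algorithm (gAWCGA) the
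norming functional of the $n$-th remainder is required only up to a
perturbation $\sigma_n$. We ask whether this freedom can be used to produce
convergence in Banach spaces where the exact algorithm fails. We call the
gAWCGA steerable if its functionals can be selected, without knowledge of the
dictionary, so that it converges for every dictionary and every element.
For a constant weakness parameter $0<t<1$ and an infinite-dimensional space
$X$ the answer is as follows. If $\sigma_n \not\to 0$, the gAWCGA is steerable
if and only if $X$ is an Asplund space. If $\sigma_n \to 0$, it is steerable
under every equivalent norm if and only if $X$ is superreflexive and
$\sum \sigma_n = \infty$. For a weakness sequence with $\sup t_n<1$, it is
steerable in all spaces isomorphic to a space with modulus of smoothness of
power type $q$ if and only if $\sum \sigma_n t_{n+1}^p = \infty$, where
$p=q/(q-1)$. We also estimate the rate of convergence by the partial sums of
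this series.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{introduction}

This paper concerns the role of inaccuracies in greedy approximation in Banach
spaces. The Weak Chebyshev Greedy Algorithm (WCGA) of
V.\,N.~Temlyakov~\cite{T1} uses a norming functional of the current remainder
to pick an element of a dictionary, and then takes a best approximation from
the span of the elements picked so far. A version with relative errors was
treated in~\cite{T2} and~\cite{D1}. A.\,V.~Dereventsov~\cite{D2} admitted
absolute errors as well and named the result the generalized Approximate Weak
Chebyshev Greedy Algorithm (gAWCGA). Later work on the stability of greedy
algorithms can be found in~\cite{DT} and in the survey~\cite{T3}.

The paper~\cite{D2} has two parts. The first determines how large the errors
may be before they destroy convergence in a uniformly smooth space. The second
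exhibits a smooth space in which the algorithm diverges with no errors at all.
Together they suggest a question that, to our knowledge, has not been asked:
\emph{can well-chosen errors create convergence where the exact algorithm
fails, and how large must they be?}

Let $X$ be a real Banach space. A dictionary is a set $\D=-\D$ of unit vectors
whose span is dense in $X$, and $A_1(\D)$ is its closed convex hull. The errors
that we exploit are those in the functional. We therefore fix a weakness
sequence $\{t_n\}_{n=1}^\infty\subset[0,1]$ and a perturbation sequence
$\{(\delta_n,\delta'_n)\}_{n=0}^\infty$ of pairs of non-negative numbers, and
take the remaining parameters $t'_n,\eta_n,\eta'_n$ of~\cite{D2} to be zero.
Throughout the paper we assume that
\[
\sigma_n := \delta_n+\delta'_n \leq 1/2 .
\]

\begin{definition}{\bf(gAWCGA)}
Given $f\in X$, put $f_0=f$, $\Phi_0=\{0\}$, $E_0=\n{f}$.
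For $n=0,1,2,\ldots$
\begin{enumerate}
\item select $F_n\in X^*$ with
\begin{equation}\label{functional}
\n{F_n}\leq 1, \qquad F_n(f_n)\geq(1-\delta_n)\n{f_n}-\delta'_n;
\end{equation}
\item select $\phi_{n+1}\in\D$ with
\begin{equation}\label{greedy}
F_n(\phi_{n+1})\geq t_{n+1}\sup_{g\in\D}F_n(g);
\end{equation}
\item select a best approximant $G_{n+1}$ to $f$ from
$\Phi_{n+1}=\spn\{\phi_1,\ldots,\phi_{n+1}\}$, and put $f_{n+1}=f-G_{n+1}$,
$E_{n+1}=\n{f_{n+1}}$.
\end{enumerate}
\end{definition}

A functional satisfying~\eqref{functional} is called admissible. A realization
of the algorithm converges if $E_n\to0$. The WCGA is the case
$\sigma_n\equiv0$.

In~\cite{D2} convergence is demanded of all realizations, so that larger
perturbations can only do harm. We let the user of the algorithm control the
two steps that do not involve the dictionary.

\begin{definition}
A \emph{rule} assigns to each string $(f,\phi_1,\ldots,\phi_n)$, where
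$n\geq0$, $f\in X$ and $\n{\phi_j}=1$, a best approximant $G_n$ to $f$ from
$\Phi_n$ and an admissible functional $F_n$. The gAWCGA is \emph{steerable} in
$X$ if there is a rule such that, for every dictionary $\D$ and every $f\in X$,
all realizations that follow the rule converge.
\end{definition}

Thus a rule learns about $\D$ only through the greedy step, and it has to cope
with any outcome permitted by~\eqref{greedy}.

Our first goal is to show that perturbations do help. In
section~\ref{results} we state the results, and in section~\ref{proofs} we
construct convergent rules in Asplund spaces and in superreflexive spaces, with
no smoothness assumption on the given norm. We also show there that no rule
works outside the class of Asplund spaces.

Several ideas in section~\ref{proofs} come from elsewhere. Stabilizing a
cutting-plane process by projecting onto a level set is the idea of the level
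method of Lemar\'echal, Nemirovskii and Nesterov~\cite{LNN}; it is also used in
totally corrective boosting~\cite{WLR}. What we add is a choice of levels that
gives the exact condition for arbitrary, possibly non-monotone, sequences
$\sigma_n$ and $t_n$. In Asplund spaces we use the selection technique of Jayne
and Rogers~\cite{JR} (see also~\cite{GMS}). Deville and Matheron~\cite{DM}
related the Radon--Nikod\'ym property and superreflexivity to games in which
one player picks points and the other picks cuts. Steerability can be viewed
as a game of this kind in $X^*$, in which~\eqref{functional} confines the
points to slices of prescribed depth.

Our second goal is to show that these rules are optimal. In
section~\ref{renorming} we construct equivalent norms that defeat every rule
when the perturbations are too small. In these norms $E_n$ decreases to a
positive limit just fast enough for each admissible functional to be large on
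some useless direction.

\section{Steerability of the gAWCGA in Banach spaces}\label{results}

We first fix the terminology. For $1<q\leq2$ let $\Pq$ be the class of Banach
spaces whose modulus of smoothness
\[
\rho(u)=\sup_{\n{x}=\n{y}=1}\frac{\n{x+uy}+\n{x-uy}}{2}-1
\]
is at most a constant multiple of $u^q$. We always write $p=q/(q-1)$. A space
$Y$ is finitely representable in $X$ if, for each $\epsilon>0$, every
finite-dimensional subspace of $Y$ embeds $(1+\epsilon)$-isomorphically into
$X$. The space $X$ is superreflexive if every such $Y$ is reflexive. By
Pisier's theorem~\cite{Pi}, a superreflexive space is isomorphic to a space
from $\Pq$ for some $1<q\leq2$. Finally, $X$ is an Asplund space if each of its
separable subspaces has a separable dual.

Beyond uniformly smooth spaces, the behavior of the WCGA is known to depend on
the geometry of the norm. The first part of the next theorem is
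from~\cite{DKT}, and the second is from section~4 of~\cite{D2}.

\begin{referencetheorem}\label{known_exact}
Let $t_n=t\in(0,1]$. If $X$ is reflexive, has the Kadec--Klee property and has
a Fr\'echet differentiable norm, then the WCGA converges for all $\D$ and $f$.
On the other hand, $\ell_1$ has an equivalent smooth norm in which the WCGA
diverges for some $\D$ and $f$.
\end{referencetheorem}

Our first result describes what can be achieved with perturbations that do not
tend to zero.

\begin{theorem}\label{asplund}
Let $t_n=t\in(0,1)$. If $X$ is an Asplund space and
$\limsup_{n\to\infty}\sigma_n>0$, then the gAWCGA is steerable in $X$. If $X$
is not an Asplund space, then the gAWCGA is not steerable in $X$, whatever the
perturbation sequence.
\end{theorem}

For vanishing perturbations both the space and the rate of decay matter.

\begin{theorem}\label{superreflexive}
Let $t_n=t\in(0,1)$, let $\sigma_n\to0$, and let $X$ be infinite-dimensional.
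The gAWCGA is steerable under every equivalent norm on $X$ if and only if $X$
is superreflexive and
\[
\sum_{n=0}^\infty\sigma_n=\infty.
\]
\end{theorem}

We turn to variable weakness sequences. For our choice of parameters,
Theorem~2 of~\cite{D2} reads as follows.

\begin{referencetheorem}\label{known_criterion}
All realizations of the gAWCGA converge for all $X\in\Pq$, all $\D$ and all $f$
if and only if there is a subsequence $\{n_k\}_{k=1}^\infty$ with
\[
\sum_{k=1}^\infty t_{n_k+1}^p=\infty
\quad\text{and}\quad
\sigma_{n_k}=o(t_{n_k+1}^p).
\]
\end{referencetheorem}

Theorem~\ref{known_criterion} requires the perturbations to be small. Its
counterpart for steering requires them to be large.

\begin{theorem}\label{criterion}
Let $\sup_n t_n<1$. Let $X$ be isomorphic to a space from $\Pq$, and let
$\ell_q$ be finitely representable in $X$. The gAWCGA is steerable under every
equivalent norm on $X$ if and only if
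\begin{equation}\label{series}
\sum_{n=0}^\infty\sigma_n t_{n+1}^p=\infty.
\end{equation}
\end{theorem}

Rates of convergence are usually stated for an element $f$ together with
$f^\epsilon\in X$ and numbers $\epsilon\geq0$, $A>0$ such that
\begin{equation}\label{approximation}
\n{f-f^\epsilon}\leq\epsilon,\qquad f^\epsilon/A\in A_1(\D).
\end{equation}
The following estimate goes back to~\cite{T1} (see Theorem~5.2 in~\cite{DT}).

\begin{referencetheorem}\label{known_rate}
If $X\in\Pq$ and~\eqref{approximation} holds, then the WCGA satisfies
\[
\n{f_N}\leq\max\Big\{2\epsilon,\;
C(X)(A+\epsilon)\Big(1+\sum_{n=1}^N t_n^p\Big)^{-1/p}\Big\}.
\]
\end{referencetheorem}

With steering, an estimate of this form holds in every equivalent norm. For
constant $\sigma_n>0$ it has the same order in $N$ as in
Theorem~\ref{known_rate}.

\begin{theorem}\label{rate}
Let $X$ be isomorphic to a space from $\Pq$. For any perturbation sequence
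there is a rule with the following property. For any weakness sequence and any
$\D$ and $f$ satisfying~\eqref{approximation}, every realization that follows
the rule satisfies
\[
\n{f_N}\leq\max\Big\{4\epsilon,\;
C(X)\,A\Big(\frac1\kappa\sum_{n=0}^{N-1}\sigma_n t_{n+1}^p\Big)^{-1/p}\Big\},
\qquad \kappa=\max\{1,\n{f}\}.
\]
In particular, condition~\eqref{series} implies that the gAWCGA is steerable
in $X$.
\end{theorem}

The first corollary follows from Theorem~\ref{asplund}. It shows that the space
constructed in~\cite{D2} cannot be repaired by perturbations.

\begin{corollary}
Let $t_n=t\in(0,1)$. The gAWCGA is not steerable under any equivalent norm on
$\ell_1$, $L_1[0,1]$ or $C[0,1]$.
\end{corollary}

The second follows from Theorem~\ref{criterion}. Indeed, for $q=\min\{r,2\}$
the spaces $\ell_r$ and $L_r[0,1]$ belong to $\Pq$, and $\ell_q$ is finitely
representable in them.

\begin{corollary}
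Let $\sup_n t_n<1$ and $1<r<\infty$. The gAWCGA is steerable under every
equivalent norm on $\ell_r$, or on $L_r[0,1]$, if and only if
\[
\sum_{n=0}^\infty\sigma_n t_{n+1}^{\max\{2,\,r/(r-1)\}}=\infty.
\]
\end{corollary}

For example, let $t_n=1/2$. Then $\sigma_n=(n+2)^{-1}$ is enough for every
equivalent norm on $\ell_2$, while $\sigma_n=(n+2)^{-2}$ is not.

We note the limits of the negative results. They use the assumption
$\sup t_n<1$ and the independence of the rule from the dictionary, and we do
not claim that the norms built in section~\ref{renorming} are smooth.

\section{Proofs of Theorems~\ref{asplund} and~\ref{rate}}\label{proofs}

For $0<r\leq E_n$ put
\[
K_n(r)=\{F\in X^*:\ \n{F}\leq1,\ F|_{\Phi_n}=0,\ F(f)\geq r\}.
\]
This set is convex and weak$^*$ compact, and it is non-empty by the
Hahn--Banach theorem. Let $\kappa=\max\{1,\n{f}\}$ and $s_n=\sigma_n/\kappa$.
We have $F(f_n)=F(f)$ for $F\in K_n(r)$, and
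$s_nE_n\leq\delta_nE_n+\delta'_n$. Hence
\begin{equation}\label{admissible}
\text{every }F\in K_n(r)\text{ is admissible if }r\geq(1-s_n)E_n.
\end{equation}
Both of our rules take $F_n$ from such a set. The best approximant $G_n$ may be
arbitrary. At the steps where $F_n$ is not specified below, we take any norming
functional of $f_n$, or $F_n=0$ if $f_n=0$.

We need a classical description of Asplund spaces, due to Namioka, Phelps and
Stegall (see Chapter~2 of~\cite{Ph}).

\begin{referencelemma}\label{fragment}
If $X$ is an Asplund space, then every non-empty bounded subset of $X^*$ has
non-empty relatively weak$^*$ open subsets of arbitrarily small norm diameter.
\end{referencelemma}

The next lemma is a form of the selection argument of~\cite{JR,GMS}.

\begin{lemma}\label{selection}
Let $X$ be an Asplund space. One can select a point $S(K)$ in each non-empty
weak$^*$ compact subset $K$ of the unit ball of $X^*$ so that $S(K_n)$
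converges in norm whenever $K_1\supset K_2\supset\cdots$.
\end{lemma}

\begin{proof}
Fix $j\geq1$ and define weak$^*$ compact sets $B_\xi$ by transfinite induction.
Let $B_0$ be the unit ball. Obtain $B_{\xi+1}$ from a non-empty $B_\xi$ by
removing a non-empty relatively open subset of diameter at most $1/j$, and take
intersections at limit ordinals. These sets are eventually empty.

By compactness, the first $\xi$ with $K\cap B_\xi=\varnothing$ is a successor,
say $\xi(K)+1$. The set $R_j(K)=K\cap B_{\xi(K)}$ is non-empty, compact, and of
diameter at most $1/j$. If a sequence $K_n$ is eventually decreasing, then the
ordinals $\xi(K_n)$ are eventually non-increasing and hence eventually
constant. So $R_j(K_n)$ is eventually decreasing as well.

Let $S(K)$ be the unique point of $\bigcap_j R_j\circ\cdots\circ R_1(K)$. If
$K_n$ is decreasing, then for each $j$ the sets
$R_j\circ\cdots\circ R_1(K_n)$ are eventually decreasing, have diameter at most
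$1/j$, and contain $S(K_n)$. Thus $S(K_n)$ is a Cauchy sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{asplund}]
Let $X$ be an Asplund space, and let $\sigma>0$ be such that
$\Lambda=\{n:\sigma_n\geq\sigma\}$ is infinite. For $n\in\Lambda$ with $E_n>0$
let $r_n$ be the largest number of the form $(1-\sigma/\kappa)^m$,
$m\in\mathbb Z$, that does not exceed $E_n$. Put $F_n=S(K_n(r_n))$. This
functional is admissible by~\eqref{admissible}.

Suppose that $E_n$ decreases to a positive limit. Then $r_n$ is eventually
equal to some $r>0$, so the sets $K_n(r_n)$, $n\in\Lambda$, are eventually
decreasing. By Lemma~\ref{selection}, $F_n$ converges in norm along $\Lambda$
to a functional $F$. It vanishes on every $\Phi_n$, and $F(f)\geq r$. Along
$\Lambda$ we get
\[
t\sup_{g\in\D}F_n(g)\leq F_n(\phi_{n+1})\leq\n{F_n-F}\to0 .
\]
Hence $F$ vanishes on $\D$, which contradicts $F(f)>0$.

\smallskip
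Now let $X$ contain a closed separable subspace $Y$ with non-separable dual,
and fix any rule. By Markushevich's theorem (see~\cite{LT}, vol.~I,
section~1.f) there is a biorthogonal system
$\{(x_i,x_i^*)\}_{i=1}^\infty\subset Y\times Y^*$ with $\spn\{x_i\}$ dense in
$Y$. Let $Q$ be the set of rational linear combinations of the $x_i$. There are
only countably many strings $(f,\phi_1,\ldots,\phi_n)$ in which $f\in Q$ and
each $\phi_j$ is a normalized element of $Q$. Let $Z\subset Y^*$ be the closed
span of the restrictions to $Y$ of the functionals that the rule assigns to
these strings. Then $Z$ is separable, so $Z\neq Y^*$.

The set of $H\in Y^*$ with $\dist(H,Z)>\n{H}/2$ is open, and it is non-empty by
Riesz's lemma. Adding to one of its points a series $\sum\epsilon_ix_i^*$ with
small coefficients, we find such an $H$ with all $H(x_i)$ rational. Take
$f\in Q$ with $H(f)\geq\n{H}$ and put $W=\ker H\subset Y$. Then
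$\dist(f,W)\geq1$. The projection $x\mapsto x-H(x)f/H(f)$ maps $Q$ into
$Q\cap W$, so $Q\cap W$ is dense in $W$.

For $F\in Z$ and $a\in\mathbb R$ we have $\n{F-aH}\geq|a|\n{H}/2$, and
therefore $\n{F}\leq3\n{F-aH}$. Consequently
\begin{equation}\label{restriction}
\n{F|_W}=\inf_{a\in\mathbb R}\n{F-aH}\geq\n{F}/3
\qquad\text{for all }F\in Z.
\end{equation}

Choose $\epsilon>0$ with $t(1+6\epsilon)<1$. Let $\D$ consist of all unit
vectors of $X$ within distance $\epsilon$ of the unit sphere of $W$. This set
is symmetric and contains a relatively open part of the unit sphere of $X$, so
it is a dictionary.

Assume that $\phi_1,\ldots,\phi_n$ are normalized elements of $Q\cap W$. Then
$f_n\in Y$ and $\n{f_n}\geq1$, so $F_n(f_n)\geq\n{f_n}/2$.
By~\eqref{restriction}, the number $b=\n{F_n|_W}$ is at least $1/6$. Thus
\[
t\sup_{g\in\D}F_n(g)\leq t(b+\epsilon)\leq t(1+6\epsilon)b<b,
\]
and~\eqref{greedy} can again be satisfied by a normalized element of $Q\cap W$.
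This produces a realization that follows the rule and has $E_n\geq1$ for
all $n$.
\end{proof}

In the rest of this section $X$ is isomorphic to a space from $\Pq$. Then $X$
is reflexive. By Lindenstrauss's duality formula (see~\cite{LT}, vol.~II,
section~1.e), there are an equivalent norm $|\cdot|_*\leq\n{\cdot}$ on $X^*$
and a constant $c_0>0$ such that
\[
|(F+H)/2|_*\leq1-c_0|F-H|_*^p
\qquad\text{whenever }|F|_*,|H|_*\leq1 .
\]
For a non-empty closed convex set $K\subset X^*$ let $\mu(K)$ be its unique
point of least norm $|\cdot|_*$.

\begin{lemma}\label{projection}
There is $c=c(X)>0$ such that for all non-empty closed convex subsets
$K'\subset K$ of the unit ball of $X^*$
\[
c\n{\mu(K)-\mu(K')}^p\leq|\mu(K')|_*-|\mu(K)|_* .
\]
\end{lemma}

\begin{proof}
Let $F=\mu(K)$ and $H=\mu(K')$, so that $|F|_*\leq|H|_*\leq1$. We may assume
that $H\neq0$. Since $(F+H)/2\in K$,
\[
|F|_*\leq|(F+H)/2|_*\leq|H|_*-c_0|H|_*^{1-p}|F-H|_*^p
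\leq|H|_*-c_0|F-H|_*^p .
\]
The equivalence of the two norms completes the proof.
\end{proof}

We now choose the levels. Suppose that $E_n>0$ and $s_n>0$. Let $h_n$ be the
integer power of $4$, and $\lambda_n$ the integer multiple of $h_n$, determined
by
\[
s_n/16<h_n\leq s_n/4,
\qquad
\lambda_n+3h_n\leq\ln E_n<\lambda_n+4h_n .
\]
Put $I_n=[\lambda_n+h_n,\lambda_n+2h_n)$. For all other $n$ put
$I_n=\varnothing$. The sequence $\lambda_n$ need not be monotone, but it is
monotone along the steps whose intervals contain a given point.

\begin{lemma}\label{levels}
If $n<m$ and $I_n\cap I_m\neq\varnothing$, then $\lambda_n\leq\lambda_m$.
\end{lemma}

\begin{proof}
Let $v\in I_n\cap I_m$. Then
\[
h_m<\ln E_m-v\leq\ln E_n-v<3h_n,
\]
so either $h_m=h_n$ or $h_m\leq h_n/4$. In the first case $I_n$ and $I_m$ are
intersecting cells of the same grid, and $\lambda_m=\lambda_n$. In the second
case $\lambda_m>v-2h_m>v-h_n\geq\lambda_n$.
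\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
If $E_n>0$ and $s_n>0$, put $F_n=\mu(K_n(e^{\lambda_n}))$. Since
\[
E_n\geq e^{\lambda_n}\geq e^{-s_n}E_n\geq(1-s_n)E_n,
\]
this functional is well defined and admissible, and $F_n(f)\geq E_n/2$.

Fix $N$ and $v\in\mathbb R$, and let $n_1<\cdots<n_m$ be the indices $n<N$ for
which $v\in I_n$. By Lemma~\ref{levels}, the sets
$K_{n_i}(e^{\lambda_{n_i}})$ decrease as $i$ grows. The functional
$F_{n_{i+1}}$ vanishes at $\phi_{n_i+1}$, so Lemma~\ref{projection} gives
\[
c\,F_{n_i}(\phi_{n_i+1})^p\leq c\n{F_{n_i}-F_{n_{i+1}}}^p
\leq|F_{n_{i+1}}|_*-|F_{n_i}|_* \qquad (i<m).
\]
Summing these inequalities and bounding the term with $i=m$ by $1$, we obtain
\begin{equation}\label{one_level}
\sum_{n<N}F_n(\phi_{n+1})^p\,\one_{I_n}(v)\leq1+1/c .
\end{equation}

We may assume that $E_N>4\epsilon$. If $n<N$ and $v\in I_n$,
then~\eqref{approximation} yields
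\[
\sup_{g\in\D}F_n(g)\geq\frac{F_n(f^\epsilon)}{A}\geq\frac{E_n/2-\epsilon}{A}
\geq\frac{E_n}{4A}\geq\frac{e^v}{4A}.
\]
Together with~\eqref{greedy} and~\eqref{one_level}, this shows that
\[
\sum_{n<N}t_{n+1}^p\,\one_{I_n}(v)\leq(1+1/c)(4A)^pe^{-pv}.
\]
For $n<N$ the interval $I_n$ has length at least $s_n/16$ and lies in
$(\ln E_N-1,\infty)$. Integration over this half-line gives
\[
\frac1{16\kappa}\sum_{n<N}\sigma_nt_{n+1}^p
\leq\frac{(1+1/c)(4eA)^p}{p\,E_N^p},
\]
which is the required estimate. Finally, for every $f$ and every $\epsilon>0$
condition~\eqref{approximation} holds with some $f^\epsilon$ and $A$.
Hence~\eqref{series} implies $E_N\to0$.
\end{proof}

\section{Non-sufficiency of small perturbations for the steerability of the
gAWCGA}\label{renorming}

In this section we prove Theorems~\ref{superreflexive} and~\ref{criterion}.
We first show that it is enough to respond to the functionals with suitable
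vectors, since a dictionary can be fitted to the responses. We then describe a
configuration of vectors, called a scheme, that yields a norm in which such
responses exist. Lastly, we construct schemes in the two cases that we need.
Throughout the section $t^*=\sup_nt_n<1$.

\begin{lemma}\label{dictionary}
Let $f\in X$, $\gamma>0$ and $N\geq1$. Suppose that a procedure receives
functionals $F_0,F_1,\ldots$ one at a time and responds to $F_n$ with a vector
$\psi_{n+1}$. Suppose that, as long as each $F_n$ satisfies~\eqref{functional}
for the remainder of some best approximation to $f$ from
$\Phi_n=\spn\{\psi_1,\ldots,\psi_n\}$, we have
\begin{align*}
&\dist(f,\Phi_n)\geq1\quad\text{and}\quad F_n(\psi_{n+1})\neq0
&&\text{for }n\geq0,\\
&|F_n(\psi_{n+1})|\geq(1+\gamma)t_{n+1}\n{\psi_{n+1}}
&&\text{for }n\geq N.
\end{align*}
Then the gAWCGA is not steerable in $X$.
\end{lemma}

\begin{proof}
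Fix a rule and pass its functionals to the procedure. After rescaling we may
assume that $\n{\psi_{n+1}}=1$ and $F_n(\psi_{n+1})>0$. Take $\tau\in(t^*,1)$
with $\tau(1+\gamma)\geq1$. Write $\langle x\rangle=x/\n{x}$, and note that
$\n{\langle g+rx\rangle-g}\leq2r$ if $\n{g}=1$, $\n{x}\leq1$ and $0<r<1$.

We define the vectors $\phi_n$ inductively, writing $b_n=F_n(\phi_{n+1})$ and
$\Pi_m=\{\pm\phi_1,\ldots,\pm\phi_m\}$. Put $\phi_1=\psi_1$. For $n\geq1$ let
$m=\min\{n,N\}$, let $g_n$ maximize $F_n$ on $\Pi_m$, and put
\[
\phi_{n+1}=\langle g_n+r_m\psi_{n+1}\rangle .
\]
Here $r_0=1$, and for $1\leq m\leq N$ the number $r_m>0$ is chosen as soon as
$\phi_m$ is known, so that
\[
r_m\leq\frac{r_{m-1}}2,\qquad\frac{1-r_m}{1+r_m}\geq\tau,\qquad
4r_m\leq(\tau-t^*)b_{m-1}.
\]
This is possible because every $b_n$ is positive. By induction,
$\spn\{\phi_1,\ldots,\phi_n\}=\Phi_n$, so the hypotheses on the procedure
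apply. The set
\[
\D=\{\langle g+r_Nx\rangle:\ g\in\Pi_N,\ \n{x}\leq1\}
\]
is a dictionary that contains every $\phi_n$. It remains to
check~\eqref{greedy}.

Let $n<N$. On $\Pi_{n+1}$ we have $F_n\leq b_n/\tau$, and every element of $\D$
is within $2(r_{n+1}+\cdots+r_N)\leq4r_{n+1}$ of $\Pi_{n+1}$. Hence
\[
t^*\sup_{g\in\D}F_n(g)\leq\br{t^*/\tau+\tau-t^*}b_n\leq b_n .
\]
Let $n\geq N$, and write $a=F_n(g_n)\geq0$ and $r=r_N$. Then
\[
b_n\geq\frac{a+r(1+\gamma)t_{n+1}}{1+r}
\geq t_{n+1}\frac{a+r}{1-r}\geq t_{n+1}\sup_{g\in\D}F_n(g).
\]
We have obtained a realization that follows the rule and has $E_n\geq1$.
\end{proof}

A rule remains a rule when the perturbations are increased, and a realization
remains a realization when the $t_n$ are decreased. So in proving
non-steerability we may replace the zero terms of $\{t_n\}$ and $\{\sigma_n\}$
by $2^{-n-2}$, which affects none of our hypotheses. From now on $t_n>0$,
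$\sigma_n>0$, and $|\cdot|$ denotes the original norm of $X$.

Fix an integer $M\geq100$ such that $\gamma=1/M$ satisfies
$t^*\leq1-7\gamma$, and put
\[
\theta_k=\min\{1,10t_k\}.
\]
A word is a finite sequence of letters from $\{1,\ldots,M\}$. For
$\omega\in\{1,\ldots,M\}^{\mathbb N}$ we write $\omega|k$ for the word formed
by the first $k$ letters of $\omega$.

\begin{definition}
A \emph{scheme} in $X$ consists of
\begin{itemize}
\item numbers $\gamma\geq L_0\geq L_1\geq\cdots\geq0$, numbers $c_k\geq0$ and
intervals $J_k\subset\mathbb R$, where $k\geq1$;
\item vectors $f$, $w_k$, $u_k$ and $y_\alpha$ in $X$, where $\alpha$ runs over
all non-empty words;
\item a bounded linear operator $T$ from $X$ to the space $\ell_\infty(\Omega)$
of bounded functions of
$(\lambda,\omega)\in\Omega=[0,L_0]\times\{1,\ldots,M\}^{\mathbb N}$.
\end{itemize}
We require the following for all $k\geq1$, all words $\alpha$ of length $k$,
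and all words $\beta$ of length $k-1$.
\begin{enumerate}
\item[(S1)] $Tf=1+\lambda$ and $Tu_k=\one_{J_k}(\lambda)$. Also
$0\leq Tw_k\leq\gamma$, $Tw_k=0$ for $\lambda\leq L_k$, and
\[
c_kTw_k=2\br{\min\{\lambda,L_{k-1}\}-L_k}_+ .
\]
\item[(S2)] $0\leq Ty_\alpha\leq Tu_k$, $Ty_\alpha(\lambda,\omega)=0$ if
$\omega|k=\alpha$, and $\sum_{i=1}^My_{\beta i}=(M-1)u_k$.
\item[(S3)] Each $k$ is either \emph{wide}, and then $J_k=\mathbb R$, or
\emph{narrow}, and then $J_k\supset(L_{k-1}-h_k,L_{k-1}+h_k)$ for a number
$h_k\in[2M\sigma_{k-1},\gamma]$. Only finitely many wide $k$ have $\theta_k=1$.
\item[(S4)] $\sum_{k}c_k\theta_k\one_{J_k}\leq\gamma$.
\item[(S5)] One bounded subset of $X$ contains all the vectors $w_k$,
$\theta_ky_\alpha$, $u_k$ for wide $k$, $h_ku_k$ for narrow $k$, and all the
sums
\[
\sum_{k=1}^nc_k(w_k+\nu_k\theta_ky_{\omega|k}),\qquad\nu_k\in\{0,1\}.
\]
\item[(S6)] There are functionals $f^*,w_1^*,w_2^*,\ldots\in X^*$ that are
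biorthogonal to $f,w_1,w_2,\ldots$ and vanish on all the vectors $u_k$ and
$y_\alpha$.
\end{enumerate}
\end{definition}

In the next proof the $n$-th remainder is mapped by $T$ to a function with a
peak at $\lambda=L_n$. The vector $w_{n+1}$ moves the peak to $L_{n+1}$. The
vector $u_{n+1}$ covers the peak, so an admissible functional is large on it,
and hence on one of the vectors $y_{\beta i}$. Selecting $y_{\beta i}$ does not
remove the peak, because $Ty_{\beta i}$ vanishes for some $\omega$.

\begin{lemma}\label{scheme}
If $X$ contains a scheme, then $X$ has an equivalent norm in which the gAWCGA
is not steerable.
\end{lemma}

\begin{proof}
Take $\epsilon>0$ such that $\epsilon|x|\leq\gamma/3$ for $x=f$ and for every
vector $x$ in (S5). Take $\epsilon_k>0$ so small that the seminorm
\[
P(x)=\sum_{k=1}^\infty\epsilon_k|w_k^*(x)+c_kf^*(x)|
\]
satisfies $P(x)\leq\epsilon|x|$ on $X$. Define an equivalent norm by
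\[
\n{x}=\max\{\n{Tx}_\infty,\epsilon|x|\}+P(x).
\]
Each vector whose norm we estimate from above will be a signed sum of at most
three vectors, each equal to $f$ or listed in (S5). For such a vector
$P(x)\leq\epsilon|x|\leq\gamma$.

We describe a procedure for Lemma~\ref{dictionary}. Its responses are
\[
\psi_k=w_k+\nu_k\theta_ky_{\alpha_k},\qquad\nu_k\in\{0,1\},
\]
where $\alpha_0$ is the empty word and $\alpha_k$ extends $\alpha_{k-1}$ by one
letter. Note that $\n{w_k}\leq2\gamma$ and $\n{\psi_k}\leq1+2\gamma$.

Suppose that $\psi_1,\ldots,\psi_n$ have been chosen. We claim that the best
approximation to $f$ from $\Phi_n$ is unique and has the remainder
$f_n=f-\sum_{k\leq n}c_k\psi_k$. By (S1),
\[
T\Big(f-\sum_{k\leq n}c_kw_k\Big)=1+\lambda-2(\lambda-L_n)_+
=1+L_n-|\lambda-L_n|,
\]
and so (S2) and (S4) give
\begin{equation}\label{peak}
1-2\gamma\leq Tf_n\leq1+L_n-|\lambda-L_n| .
\end{equation}
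Let $x=f-\sum_{k\leq n}a_k\psi_k$ with arbitrary coefficients. All the
functions $T\psi_k$, $k\leq n$, vanish at a point $(L_n,\omega)$ with
$\omega|n=\alpha_n$. Hence $\n{Tx}_\infty\geq1+L_n$. Moreover, by (S6),
\[
P(x)=P(f_n)+\sum_{k\leq n}\epsilon_k|a_k-c_k| .
\]
It follows that $\n{f_n}=1+L_n+P(f_n)$, and that $\n{x}>\n{f_n}$ unless
$x=f_n$. This proves the claim and shows that $1\leq\n{f_n}\leq2$.

Let $F_n$ be admissible, so that $F_n(f_n)\geq(1-\sigma_n)\n{f_n}$, and put
$k=n+1$. If $k$ is wide, then $\n{f_n-u_k}\leq3\gamma$ by~\eqref{peak}, and
therefore
\[
F_n(u_k)\geq1/2-3\gamma .
\]
If $k$ is narrow, then~\eqref{peak} and (S3) give
$0\leq T(f_n-h_ku_k)\leq1+L_n-h_k$, while $P(f_n-h_ku_k)=P(f_n)$. Thus
$\n{f_n-h_ku_k}\leq\n{f_n}-h_k$, and
\[
F_n(u_k)\geq\frac{F_n(f_n)-\n{f_n-h_ku_k}}{h_k}
\geq1-\frac{2\sigma_n}{h_k}\geq1-\gamma .
\]

By (S2) we can choose the last letter of $\alpha_k$ so that
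$F_n(y_{\alpha_k})\geq(1-\gamma)F_n(u_k)$. This number is at least $1/3$ in all
cases, and at least $1-2\gamma$ if $k$ is narrow. We then choose $\nu_k$ so as
to maximize $|F_n(\psi_k)|$. The two possible values of $F_n(\psi_k)$ differ by
at least $\theta_k/3$, so $|F_n(\psi_k)|\geq\theta_k/6>0$. If $\theta_k<1$,
this gives
\[
|F_n(\psi_k)|\geq\tfrac53t_k\geq(1+\gamma)t_k\n{\psi_k}.
\]
If $\theta_k=1$ and $k$ is narrow, comparison with $\nu_k=1$ gives
\[
|F_n(\psi_k)|\geq1-4\gamma\geq(1+\gamma)(1-7\gamma)(1+2\gamma)
\geq(1+\gamma)t_k\n{\psi_k}.
\]
By (S3) these two cases cover all but finitely many $k$, and
Lemma~\ref{dictionary} applies.
\end{proof}

To build schemes we use two classical facts. The first is Mazur's construction
of basic sequences (see~\cite{LT}, vol.~I, section~1.a).

\begin{referencelemma}\label{mazur}
For $j\geq0$ let $\mathcal Z_j$ be a family of finite-dimensional subspaces of
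$X$ such that every closed subspace of finite codimension contains a member of
$\mathcal Z_j$. Then there are $X_j\in\mathcal Z_j$ such that
$\max_j|x_j|\leq4|\sum_jx_j|$ for all finite sums with $x_j\in X_j$.
\end{referencelemma}

By the Hahn--Banach theorem, a functional on one of these spaces extends to an
element of $X^*$ that vanishes on the others. This will give (S6). Likewise,
linear maps $T:X_j\to\ell_\infty(\Omega)$ have a common bounded linear
extension to $X$ provided that
\begin{equation}\label{extension}
\sup_{(\lambda,\omega)\in\Omega}\ \sum_j\
\sup_{x\in X_j,\,|x|\leq1}|Tx(\lambda,\omega)|<\infty .
\end{equation}
Indeed, we extend the functional $x\mapsto Tx(\lambda,\omega)$ from the span of
the $X_j$ separately for each point of $\Omega$.

The second fact is due to James~\cite{J}.

\begin{referencelemma}\label{james}
If a Banach space is not superreflexive, then for every $R\geq1$ there are
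vectors $x_1,\ldots,x_R$ and functionals $x_1^*,\ldots,x_R^*$, all of norm at
most $1$, such that $x_i^*(x_l)=1/2$ for $i\leq l$ and $x_i^*(x_l)=0$ for
$i>l$.
\end{referencelemma}

The two constructions share some notation. Given $q\in(1,2]$, put
$a_j=2^{1-j}a_1$ for $j\geq1$, where $a_1>0$ is so small that
\begin{equation}\label{small}
2(5a_1)^{1/p}\leq\gamma,\qquad5(10a_1)^{1/q}\leq\gamma,\qquad
\sum_{j\geq1}(5a_j)^{1/q}\leq\gamma .
\end{equation}
The intervals $U_j=(7a_j,12a_j)$, $j\geq1$, are pairwise disjoint. We will
choose integers $0=N_0<N_1<\cdots$ and split the steps into the blocks
$\Gamma_j=\{k:N_j<k\leq N_{j+1}\}$. The numbers $L_k$ will satisfy
\[
L_0=\cdots=L_{N_1},\qquad L_{N_j}=10a_j\quad\text{for }j\geq1 .
\]
Put $d_k=L_{k-1}-L_k$ and $c_k=d_k^{1/q}$. Then $d_k=0$ on $\Gamma_0$, and
$\sum_{k\in\Gamma_j}d_k=5a_j$ for $j\geq1$. We set $Tf=1+\lambda$. We define
$Tw_k$ by the formula in (S1) if $d_k>0$, and set $Tw_k=0$ otherwise. Then
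\[
0\leq Tw_k\leq2d_k^{1/p}\leq\gamma ,
\]
so $f$ and $w_k$ meet the requirements of (S1).

\begin{lemma}\label{scheme_james}
If $X$ is not superreflexive and $\sigma_n\to0$, then $X$ contains a scheme.
\end{lemma}

\begin{proof}
Take $q=2$. Choose $N_j$, $j\geq1$, so that $2M\sigma_{k-1}\leq a_j$ for
$k>N_j$. The indices $k\in\Gamma_0$ are wide, and we put $U_0=\mathbb R$. The
indices $k\in\Gamma_j$ with $j\geq1$ are narrow, with $L_{k-1}=10a_j$,
$h_k=a_j$ and $J_k=U_j$. Then (S3) holds. Each block has at most one non-zero
$d_k$, so $\sum_kc_k\leq\gamma$ by~\eqref{small}. This gives (S4).

No closed subspace of finite codimension in $X$ is superreflexive. We may
therefore apply Lemma~\ref{mazur} to obtain, as the members of one sequence,
lines spanned by unit vectors $f,w_1,w_2,\ldots$, and for each $j\geq0$ the
span of a system $x_1,\ldots,x_R$ from Lemma~\ref{james} with
$R=M^{|\Gamma_j|}$.

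Fix $j$ and its system, and put $x_0=0$. Let $i(\omega)\in\{1,\ldots,R\}$ be
the position of the word $(\omega_k)_{k\in\Gamma_j}$ in the lexicographic
order. On the span of the system define
\[
Tx(\lambda,\omega)=2x^*_{i(\omega)}(x)\,\one_{U_j}(\lambda).
\]
Each $\lambda$ lies in at most two of the sets $U_0,U_1,\ldots$, and
$\sum_k\n{Tw_k}_\infty\leq2\gamma$. So~\eqref{extension} holds.

For a word $\alpha$ of length $k$, where $N_j\leq k\leq N_{j+1}$, the set
\[
C_\alpha=\{\omega:\ \omega_m=\alpha_m\text{ for }N_j<m\leq k\}
\]
has the form $\{\omega:l'<i(\omega)\leq l\}$. Put $z_\alpha=x_l-x_{l'}$. Then
$Tz_\alpha=\one_{U_j}(\lambda)\one_{C_\alpha}(\omega)$. For $k\in\Gamma_j$ and
a word $\beta$ of length $k-1$ define
\[
u_k=x_R,\qquad y_{\beta i}=(1-\gamma)u_k+\gamma z_\beta-z_{\beta i}.
\]
We have $Tu_k=\one_{U_j}$. The function $Ty_{\beta i}$ vanishes for
$\lambda\notin U_j$. For $\lambda\in U_j$ it equals $0$ on $C_{\beta i}$,
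equals $1$ on $C_\beta\setminus C_{\beta i}$, and equals $1-\gamma$ outside
$C_\beta$. Since $\sum_iz_{\beta i}=z_\beta$, property (S2) follows. Finally,
(S5) holds because $|u_k|\leq1$, $|y_\alpha|\leq5$ and $\sum_kc_k\leq\gamma$.
\end{proof}

For the second construction we need to place intervals in a prescribed order
with bounded weighted overlap.

\begin{lemma}\label{packing}
Let $h_1,\ldots,h_n>0$ and $\tau_1,\ldots,\tau_n\in(0,1]$. There are points
$0=\xi_1\leq\cdots\leq\xi_n\leq2\sum_kh_k\tau_k$ such that
\[
\sum_{k=1}^n\tau_k\one_{(\xi_k-h_k,\,\xi_k+h_k)}\leq4 .
\]
\end{lemma}

\begin{proof}
Put $z_1=0$. Given $z_1,\ldots,z_m$, let
$S_m=\sum_{k\leq m}\tau_k\one_{[z_k,z_k+h_k)}$, and let $z_{m+1}$ be the least
$z\geq z_m$ with $S_m(z)\leq1$. Then $S_m(z_m)\leq2$ for all $m$. Also $S_n>1$
on $[0,z_n)$, so $z_n\leq\int S_n=\sum_kh_k\tau_k$. The same construction with
the indices in reverse order gives points $z'_1\geq\cdots\geq z'_n=0$. Put
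$\xi_k=z_k+z'_1-z'_k$. These points have the required order and range, and
\[
\xi_m-\xi_k\geq\max\{z_m-z_k,\ z'_k-z'_m\}\qquad\text{for }k\leq m .
\]
Fix $\xi\in\mathbb R$. Suppose that $\xi_k\leq\xi<\xi_k+h_k$, and let $m$ be
the last index with $\xi_m\leq\xi$. Then $k\leq m$ and $z_m-z_k<h_k$. So the
indices with $\xi_k\leq\xi$ contribute at most $S_m(z_m)\leq2$ to the sum at
$\xi$. By symmetry, the indices with $\xi_k>\xi$ also contribute at most $2$.
\end{proof}

\begin{lemma}\label{scheme_lq}
Let $1<q\leq2$. If $\ell_q$ is finitely representable in $X$ and
$\sum_n\sigma_nt_{n+1}^p<\infty$, then $X$ contains a scheme.
\end{lemma}

\begin{proof}
We start with the intervals. Let $h_k$ be the integer power of $2$ in
$[2M\sigma_{k-1},4M\sigma_{k-1})$. Then $\sum_kh_k\theta_k^p<\infty$, and we
choose $N_j$, $j\geq1$, so that $\sum_{k>N_j}h_k\theta_k^p\leq a_j^2$. Call
$k\in\Gamma_j$ narrow if $j\geq1$ and $h_k\leq a_j$, and wide otherwise. For
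$j\geq1$ we have
\begin{equation}\label{wide}
\sum_{k\in\Gamma_j\text{ wide}}\theta_k^p\leq a_j<1 .
\end{equation}

For each $j\geq1$ apply Lemma~\ref{packing} to the numbers $2h_k$ and
$\theta_k^p$, $k\in\Gamma_j$. The resulting points satisfy
$\xi_k\leq4a_j^2\leq a_j$. Put $L_{k-1}=10a_j-\xi_k$. For wide $k$ put
$J_k=\mathbb R$. For narrow $k\in\Gamma_j$ put
\[
J_k=\big((m-1)h_k,(m+2)h_k\big),\qquad\text{where }
m=\lfloor L_{k-1}/h_k\rfloor .
\]
Then
\[
(L_{k-1}-h_k,L_{k-1}+h_k)\subset J_k\subset(L_{k-1}-2h_k,L_{k-1}+2h_k)
\subset U_j .
\]
Together with~\eqref{wide} this proves (S3), and Lemma~\ref{packing} gives
\begin{equation}\label{narrow}
\sum_{k\in\Gamma_j\text{ narrow}}\theta_k^p\one_{J_k}\leq4\cdot\one_{U_j}.
\end{equation}
Since $c_k=0$ on $\Gamma_0$, H\"older's inequality
and~\eqref{small}--\eqref{narrow} yield (S4):
\[
\sum_kc_k\theta_k\one_{J_k}
\leq\Big(\sum_kd_k\Big)^{1/q}\Big(4+\sum_{j\geq1}a_j\Big)^{1/p}
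\leq5(10a_1)^{1/q}\leq\gamma .
\]

Next we define the vectors. Let $\mathcal J_j$ be the set of distinct intervals
$J_k$ with $k\in\Gamma_j$ narrow. For $J\in\mathcal J_j$ put
\[
m_J=\Big(|J|^p+\sum_{k:\,J_k=J}\theta_k^p\Big)^{1/p}.
\]
Every subspace of finite codimension $r$ in $X$ contains $2$-isomorphic copies
of $\ell_q^n$ for all $n$. Indeed, in a copy of $\ell_q^{n(r+1)}$ any $r+1$
coordinates support a non-zero vector of the subspace. So Lemma~\ref{mazur}
provides spaces $X_j$, $j\geq0$, each with a basis that is $2$-equivalent to
the unit vector basis of an $\ell_q^n$. We choose the dimensions so that the
basis vectors of $X_j$ can be labeled
\[
w_k,\ v_{k,1},\ldots,v_{k,M}\quad(k\in\Gamma_j),
\qquad v_J\quad(J\in\mathcal J_j),
\]
with two additional basis vectors $f$ and $u$ in $X_0$. Define
\[
Tu=1,\qquad Tv_J=m_J\one_J(\lambda),\qquad
Tv_{k,i}=\theta_k\one_{J_k}(\lambda)\one_{\{\omega_k=i\}} .
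\]
Put $u_k=u$ for wide $k$ and $u_k=v_{J_k}/m_{J_k}$ for narrow $k$. For a word
$\beta$ of length $k-1$ put
\[
y_{\beta i}=(1-\gamma)u_k
-\frac1{\theta_k}\Big(v_{k,i}-\gamma\sum_{l=1}^Mv_{k,l}\Big).
\]
Then $Tu_k=\one_{J_k}$,
$Ty_{\beta i}=\one_{J_k}(\lambda)\one_{\{\omega_k\neq i\}}$ and
$\sum_iy_{\beta i}=(M-1)u_k$. This gives (S1) and (S2).

We now check~\eqref{extension}. Let $j\geq1$. A point $\lambda$ lies in at most
three intervals of $\mathcal J_j$ of any given length. The lengths are of the
form $3h$, where $h\leq a_j$ is a power of $2$. Hence
$\sum_{J\in\mathcal J_j}|J|^p\one_J\leq18a_j$. Using~\eqref{wide}
and~\eqref{narrow}, we see that the sum of $|Te(\lambda,\omega)|^p$ over the
basis vectors $e$ of $X_j$ is at most
\[
8\cdot\one_{U_j}(\lambda)+(5\cdot2^p+19)a_j .
\]
The sets $U_j$ are disjoint and $\sum_ja_j^{1/p}<\infty$,
so~\eqref{extension} follows from H\"older's inequality.

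It remains to check (S5). For narrow $k$ we have $\theta_k\leq m_{J_k}$ and
$h_k\leq m_{J_k}$, so the individual vectors listed in (S5) are bounded.
Consider a sum $\sum_{k\leq n}c_k(w_k+\nu_k\theta_ky_{\omega|k})$. Its
component in $X_0$ is a multiple of $u$, with a coefficient between $0$ and
$\gamma$ by (S4). Its coefficients at $w_k$ and $v_{k,i}$ are at most
$d_k^{1/q}$ in absolute value. Its coefficient at $v_J$ is non-negative and at
most
\[
\frac1{m_J}\sum_{k:\,J_k=J}c_k\theta_k\leq\Big(\sum_{k:\,J_k=J}d_k\Big)^{1/q}.
\]
Thus for $j\geq1$ the coefficients of its component in $X_j$ have
$\ell_q$-norm at most $(5(M+2)a_j)^{1/q}$. These bounds are summable in $j$,
and (S5) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{criterion}]
If~\eqref{series} holds, then Theorem~\ref{rate} applies to every equivalent
norm on $X$. If~\eqref{series} fails, then Lemmas~\ref{scheme_lq}
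and~\ref{scheme} give an equivalent norm in which the gAWCGA is not steerable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{superreflexive}]
Sufficiency follows from Pisier's theorem and Theorem~\ref{rate}. For
necessity, by Lemma~\ref{scheme} it is enough to find a scheme in $X$ whenever
one of the two conditions fails. If $X$ is not superreflexive, we use
Lemma~\ref{scheme_james}. If $\sum_n\sigma_n<\infty$, we use
Lemma~\ref{scheme_lq} with $q=2$. This is possible because, by Dvoretzky's
theorem~\cite{Dv}, $\ell_2$ is finitely representable in every
infinite-dimensional Banach space.
\end{proof}

\end{document}
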